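\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mus}{\mu_\star}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stable 2-Limit-Cycles of the Adam Optimizer in Higher Dimensions:
Sharp Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable 2-Limit-Cycles of Adam in Higher Dimensions}
\institute{}
\maketitle

\begin{abstract}
Bock and Wei{\ss} found a limit cycle of period 2 for Adam on scalar quadratic
functions whose stability depends only on $\beta_1$ and $\beta_2$, and
suggested that their results extend to $\R^n$ by diagonalization. We determine
how far stability extends. An explicit number $\mus(\beta_1,\beta_2)$ exceeds 1
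exactly when the scalar cycle attracts. We show that an attracting 2-cycle is
guaranteed in dimension $n$ and at condition number $\kappa$ precisely when
$\mus-1$ exceeds a quantity of order $\min\{n-2,\,\kappa-1,\,\ln(n\kappa)\}$.
The positive part holds for almost every Hessian at every learning rate beyond
the first bifurcation. The negative part consists of explicit Hessians for which
all 2-cycles are unstable once $\varepsilon$ is small. For randomly rotated
Hessians with finitely many outlying eigenvalues we compute the exact limiting
threshold. For a given Hessian, deciding whether an attracting 2-cycle exists
is NP-hard whenever $\mus>1$.
\end{abstract}

\section{Introduction}

The Adam optimizer of Kingma and Ba \cite{KB} need not converge with a constant
learning rate, even in batch mode on $f(w)=\frac12w^\top Cw$ with $C$ positive
definite. The minimizer attracts locally if the learning rate is below an
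explicit bound \cite{BWlocal}. Beyond the bound, 2-cycles appear. They were
found for $n=1$ and $\beta_1=0$ in \cite{dSG}, and for $n=1$ and general
hyperparameters by Bock and Wei{\ss} \cite{BW}. The latter observe that for
$\varepsilon=0$ the stability of the cycle depends on neither the learning rate
nor the curvature. They find numerically that it attracts for small
$\beta_1,\beta_2$, and they propose diagonalization to pass to $n>1$.

However, Adam does not commute with rotations, see e.g.\ \cite{XML}. Fong and
Yang \cite{FY} construct a 2-cycle for Hessians of rank one. The closest work is
by Loh, Mireles James, Tao and Xu \cite{Loh}, who treat RMSProp ($\beta_1=0$,
with $\varepsilon$ outside the root) in any dimension. They prove that 2-cycles
exist exactly beyond the first bifurcation, and that under spectral assumptions
the cycle attracts just beyond it. At large learning rates they obtain a 2-cycle
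for every sign vector $s$ with $s_i(Cs)_i>0$ for all $i$. They also explore
numerically, up to dimension 5, how cycles lose stability and how this depends
on the orientation of $C$.

We ask when \emph{at least one} of the possibly exponentially many 2-cycles
attracts. For small $\varepsilon$ this is decided by comparing a number
$\mus(\beta_1,\beta_2)$ with a number $K(C)\ge1$, which equals 1 for diagonal
$C$. Our main result, Theorem~\ref{th:main}, is that over all Hessians of
dimension $n\ge2$ and condition number at most $\kappa$,
\begin{equation}\label{eq:R}
1+\frac{R}{100}\le\sup_CK(C)\le1+4R,\qquad
R=\min\{n-2,\ \kappa-1,\ \ln(n\kappa)\}.
\end{equation}
So the scalar criterion for an attracting 2-cycle survives in dimension 2 and
fails from dimension 3 on, and no fixed $\beta_1,\beta_2$ work in all
dimensions. The argument for the upper bound covers all $\varepsilon>0$. We also
find the exact limit of $K(C)$ for a class of randomly rotated Hessians
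(Theorem~\ref{th:random}) and prove NP-hardness (Theorem~\ref{th:np}). To our
knowledge these three theorems are new even for RMSProp.

Section 2 fixes the algorithm and lists the steps of the proof, which are
carried out in Section 3. Section 4 treats concrete, random and computationally
hard Hessians, and Section 5 discusses what remains open.

{\em Notation:} $C$ is always symmetric positive definite, with extreme
eigenvalues $\lmin,\lmax$ and condition number $\lmax/\lmin$. We write $A\prec B$
or $A\preceq B$ if $B-A$ is positive definite or semidefinite, and
$\norm{y}_A^2=y^\top Ay$. The vector of ones is $\one$, and $u_S$ is $u$ with the
entries outside $S$ set to zero. Squares, roots and quotients of vectors are
taken component-wise.

\section{Outline of the Proof}
\subsection{Definition of the Algorithm}

We use the variant of Adam studied in \cite{BW}:
\begin{align*}
m_{t+1}&=\beta_1m_t+(1-\beta_1)Cw_t,&
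v_{t+1}&=\beta_2v_t+(1-\beta_2)(Cw_t)^2,\\
w_{t+1}&=w_t-\alpha_t\frac{m_{t+1}}{\sqrt{v_{t+1}+\varepsilon}},&
\alpha_t&=\alpha\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}.
\end{align*}
Throughout, $\alpha,\varepsilon>0$, $0\le\beta_1<1$, $0<\beta_2<1$, and we make
the customary assumption $\beta_1^2\le\beta_2$. It holds for the default values
of \cite{KB} and in the three experiments of \cite{BW}.

The state is $x=(m,v,w)$ with $v\ge0$, and $\bar T$ is the map without bias
correction, i.e.\ with $\alpha_t=\alpha$. A fixed point or 2-cycle of $\bar T$ is
called \emph{attracting} if the Jacobian of $\bar T^2$ there has spectral radius
below 1, and \emph{unstable} if the spectral radius is above 1. We put
\[
a=\frac{\alpha(1-\beta_1)}{2(1+\beta_1)},\qquad
\tau=\frac{\sqrt\varepsilon}{a},\qquad
\mus=\frac{(1-\beta_1)(1+\beta_2)(1+\beta_1\beta_2)}
{2(\beta_1+\beta_2)(1-\beta_1\beta_2)}.
\]
The local convergence condition of \cite{BWlocal} reads $\lmax<\tau$. Small
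$\tau$ means small $\varepsilon$ or large $\alpha$.

For $s\in\{\pm1\}^n$ let $D_s=\diag(s_i(Cs)_i)$. As in \cite{Loh}, $s$ is
\emph{admissible} if $D_s\succ0$. Admissible vectors exist by
Lemma~\ref{le:upper} below. We define
\[
K(C,s)=\max_{y\ne0}\frac{y^\top Cy}{y^\top D_sy},\qquad
K(C)=\min_{s\text{ admissible}}K(C,s).
\]
Taking $y=s$ shows $K(C)\ge1$. Scaling $C$ does not change $K(C)$.

\subsection{Steps of the Proof}

\begin{enumerate}
\item We describe all 2-cycles by one equation in $\R^n$.
\item We reduce their stability to a family of cubic polynomials.
\item We show that for small $\tau$ the sign of $\mus-K(C)$ decides whether some
2-cycle attracts.
\item We prove the upper bound in \eqref{eq:R}, uniformly in $\tau$, for the
cycle that maximizes an energy.
\item We construct Hessians for which every admissible $s$ has large $K(C,s)$.
\item We restore the bias correction.
\end{enumerate}
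Steps 1 and 3 extend the descriptions of cycles in \cite{BW,Loh}. The core of
the paper is in Steps 4 and 5.

\section{Existence and Non-Existence of Attracting 2-Limit-Cycles}

\subsubsection*{Step 1: The cycle equation.}
For $u\in(-1,1)^n$ let $U=\diag(u_i)$ and $D=\diag(d_i)$ with
$d_i=\tau/\sqrt{1-u_i^2}$.

\begin{lemma}\label{le:cycles}
The solutions of $\bar T^2(x)=x$ are exactly the points
\[
x(u)=\Bigl(-\tfrac{1-\beta_1}{1+\beta_1}\,aCu,\ (aCu)^2,\ au\Bigr),
\]
where $u\in(-1,1)^n$ solves
\begin{equation}\label{eq:cycle}
Cu=Du,\qquad\text{or equivalently}\qquad u=\frac{Cu}{\sqrt{(Cu)^2+\tau^2}}.
\end{equation}
Moreover $\bar T(x(u))=x(-u)$.
\end{lemma}
\begin{proof}
Fix a coordinate, and let $g,h$ be the values of the gradient in this coordinate
at $x$ and $\bar T(x)$. By periodicity, the moments after reading $g$ are
$(g+\beta_1h)/(1+\beta_1)$ and $(g^2+\beta_2h^2)/(1+\beta_2)$, and symmetrically
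for $h$. The two steps cancel, so with $e=(1+\beta_2)\varepsilon$,
\[
\frac{g+\beta_1h}{\sqrt{g^2+\beta_2h^2+e}}
=-\frac{h+\beta_1g}{\sqrt{h^2+\beta_2g^2+e}}.
\]
This forces $gh\le0$. Squaring and clearing denominators gives
\[
(g^2-h^2)\bigl[(\beta_2-\beta_1^2)(g^2+h^2)-2\beta_1(1-\beta_2)gh
+(1-\beta_1^2)e\bigr]=0.
\]
The bracket is positive, so $h=-g$. As $C$ is invertible, the two weight vectors
are $\pm au$ for some $u$, and the moments are as stated. The weight update from
$au$ to $-au$ is the second form of \eqref{eq:cycle}. The converse follows by
substitution. \qed
\end{proof}
Thus $u=0$ is the minimizer, and every other pair $\pm u$ of solutions is a
2-cycle.

\subsubsection*{Step 2: Linearization.}
The reflection $\iota(m,v,w)=(-m,v,-w)$ commutes with $\bar T$. Hence
$(\iota\bar T)^2=\bar T^2$, and it suffices to study the Jacobian $J$ of
$\iota\bar T$ at its fixed point $x(u)$. Write a perturbation as
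$(-\frac{1-\beta_1}{1+\beta_1}a\xi,\,2a^2\eta,\,ay)$. Since
$\sqrt{v_i+\varepsilon}=ad_i$, differentiation shows that $J$ maps
$(\xi,\eta,y)$ to
\begin{equation}\label{eq:J}
\begin{aligned}
\xi'&=-\beta_1\xi+(1+\beta_1)Cy,\qquad
\eta'=\beta_2\eta+(1-\beta_2)DUCy,\\
y'&=-y+2D^{-1}\xi'-2UD^{-2}\eta'.
\end{aligned}
\end{equation}
Eliminating $\xi,\eta$ by a Schur complement gives $\det(zI-J)=\det\Pi(z)$ with
\begin{align*}
\Pi(z)={}&(z+1)(z+\beta_1)(z-\beta_2)I\\
&-2z\bigl[(1+\beta_1)(z-\beta_2)I-(1-\beta_2)(z+\beta_1)U^2\bigr]D^{-1}C.
\end{align*}
Let $P(z;\mu,\rho)$ be the scalar cubic obtained by replacing $D^{-1}C$ by $\mu$
and $U^2$ by $\rho$.

\begin{lemma}\label{le:cubic}
Let $\mu>0$, $0\le\rho\le1$ and
\[
H=(1-\beta_1)(1+\beta_2)(1+\beta_1\beta_2)
-2\mu\bigl[\beta_2(1-\beta_1^2)+\rho\beta_1(1-\beta_2^2)\bigr].
\]
All roots of $P(\cdot\,;\mu,\rho)$ have modulus below 1 if and only if
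$\mu(1-\rho)<1$ and $H>0$. If $H<0$, some root has modulus above 1. Finally,
$\mu<\mus$ implies $H>0$, and for $\rho=1$ the numbers $H$ and $\mus-\mu$ have
the same sign.
\end{lemma}
\begin{proof}
By the Schur--Cohn criterion \cite{Elaydi}, the roots of a real cubic
$P=z^3+c_2z^2+c_1z+c_0$ lie in the open unit disc if and only if $P(1)>0>P(-1)$
and $|c_1-c_0c_2|<1-c_0^2$. Here $c_0=-\beta_1\beta_2$ and
\begin{align*}
P(1)&=2(1+\beta_1)(1-\beta_2)\bigl(1-\mu(1-\rho)\bigr),\\
P(-1)&=-2\mu\bigl[(1+\beta_1)(1+\beta_2)-\rho(1-\beta_1)(1-\beta_2)\bigr]<0,\\
c_1-c_0c_2&=(\beta_1-\beta_2)(1+\beta_1\beta_2)
+2\mu\bigl[\beta_2(1-\beta_1^2)+\rho\beta_1(1-\beta_2^2)\bigr].
\end{align*}
Thus $1-c_0^2-(c_1-c_0c_2)=H$, while
$1-c_0^2+(c_1-c_0c_2)>(1+\beta_1\beta_2)(1+\beta_1)(1-\beta_2)>0$. This proves
the first claim. By Vieta's formulas $H=\prod_{i<j}(1-z_iz_j)$, which is
nonnegative if all roots $z_i$ lie in the closed unit disc. Lastly, the bracket
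in $H$ is nondecreasing in $\rho$ and equals
$(\beta_1+\beta_2)(1-\beta_1\beta_2)$ at $\rho=1$. \qed
\end{proof}

For $\tau>0$ the matrices $U^2$ and $D^{-1}C$ need not commute. The cubic still
gives a sufficient condition.

\begin{lemma}\label{le:lmi}
If $u$ solves \eqref{eq:cycle}, $C\prec\mus D$ and $C\prec D(I-U^2)^{-1}$, then
$x(u)$ is attracting.
\end{lemma}
\begin{proof}
Let $\Pi(z)y=0$ with $y\in\mathbb C^n\setminus\{0\}$, and put $h=Cy$. The
equation $h^*\Pi(z)y=0$ says that $P(z;\mu,\rho)=0$ for
\[
\mu=\frac{h^*D^{-1}h}{h^*C^{-1}h}>0,\qquad
\rho=\frac{h^*U^2D^{-1}h}{h^*D^{-1}h}\in[0,1).
\]
Inverting the two matrix inequalities gives $\mu<\mus$ and $\mu(1-\rho)<1$. So
$|z|<1$ by Lemma~\ref{le:cubic}. \qed
\end{proof}

\subsubsection*{Step 3: Small $\varepsilon$.}
A negative result must also exclude cycles that are not close to any sign
vector. A trace estimate does this.

\begin{proposition}\label{pr:small}
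\begin{enumerate}
\item[(a)] If $s$ is admissible and $K(C,s)<\mus$, then for all small $\tau$
there is an attracting 2-cycle $x(\pm u)$, with $u\to s$ as $\tau\to0$.
\item[(b)] If $K(C)>\mus$, there is $\tau_0>0$ such that for $\tau<\tau_0$ and
all Hessians in a fixed neighbourhood of $C$, the minimizer and all 2-cycles are
unstable.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that solutions $u$ of \eqref{eq:cycle} tend to an admissible $s$ while
their Hessians tend to $C$. Then $D\to D_s$ and $U^2\to I$, so
\begin{equation}\label{eq:limit}
\det(zI-J)\longrightarrow\prod_{j=1}^nP(z;\mu_j,1),
\end{equation}
where the $\mu_j>0$ are the eigenvalues of $D_s^{-1}C$. The largest of them is
$K(C,s)$.

(a) Near $(u,\tau)=(s,0)$ the function $Cu/\sqrt{(Cu)^2+\tau^2}$ is smooth, and
for $\tau=0$ it is constantly $s$. The implicit function theorem gives solutions
$u\to s$. They attract by \eqref{eq:limit} and Lemma~\ref{le:cubic}.

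(b) Otherwise there is a sequence of solutions that are not unstable, with
$\tau\to0$ and Hessians $C'\to C$. By \eqref{eq:J},
\begin{align*}
3n\ge\tr J&=n(\beta_2-\beta_1-1)
+2\sum_i\bigl(1+\beta_1-(1-\beta_2)u_i^2\bigr)\frac{C'_{ii}}{d_i}\\
&\ge-2n+2(\beta_1+\beta_2)\sum_i\frac{C'_{ii}}{d_i}.
\end{align*}
So the $d_i$ stay away from zero, and $1-u_i^2=\tau^2/d_i^2\to0$. Along a
subsequence $u$ tends to a sign vector $s$, which is admissible because
$d_iu_i=(C'u)_i$. As $K(C,s)>\mus$, the limit in \eqref{eq:limit} has a root of
modulus above 1. This is a contradiction. \qed
\end{proof}

\subsubsection*{Step 4: The upper bound.}
The solutions of \eqref{eq:cycle} are the critical points of
\[
\Phi(u)=\tfrac12u^\top Cu+\tau\sum_i\sqrt{1-u_i^2},\qquad
\nabla^2\Phi=C-D(I-U^2)^{-1}.
\]
Up to sign this is a Hopfield energy \cite{Hopfield}; see \cite{RC} for related
variational descriptions of 2-cycles. A maximizer of $\Phi$ on $[-1,1]^n$ is
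interior, since the root has infinite slope at $\pm1$. It is nonzero if
$\lmax>\tau$. So a 2-cycle exists in this case, and we show that this particular
cycle has good stability. The logarithmic estimate uses a decomposition into
level sets, in the spirit of Bilu and Linial \cite{BL}.

\begin{lemma}\label{le:upper}
Let $n\ge2$, let $C$ have condition number at most $\kappa$, and put
\[
B=\min\{n-1,\ \kappa,\ 4+\tfrac12\ln(2n\kappa)\}.
\]
If $\lmax>\tau$ and $u$ maximizes $\Phi$, then $d_i\ge C_{ii}$ for all $i$ and
$C\preceq BD$. The same holds if $u$ maximizes $u^\top Cu$ over $\{\pm1\}^n$ and
$D=D_u$. In particular $K(C)\le B$.
\end{lemma}
\begin{proof}
In both cases $Cu=Du$, and replacing $u$ by $u-2u_S$ cannot increase
$u^\top Cu$. Hence
\begin{equation}\label{eq:cut}
\norm{u_S}_C^2\le u_S^\top Cu=\sum_{i\in S}d_iu_i^2\qquad\text{for every }S.
\end{equation}
This gives $d_i\ge C_{ii}$ if $u_i\ne0$. If $u_i=0$, the same follows from
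$\nabla^2\Phi\preceq0$. So $D\succeq\lmin I$ and $C\preceq\kappa D$. The
eigenvalues of $D^{-1}C$ are positive, have sum at most $n$, and include 1, with
eigenvector $u$. Therefore $C\preceq(n-1)D$.

Let $L=\{i:u_i^2\ge\frac12\}$. If $y$ vanishes on $L$, then
$\norm y_C^2\le2\norm y_D^2$. This follows from $\nabla^2\Phi\preceq0$ in the
first case and is trivial in the second. Next let $y$ vanish outside $L$, with
$y_i=t_iu_i$ and $t_i\ge0$. Number $L$ so that $t_1\ge\dots\ge t_r$, and put
$t_{r+1}=0$ and $\sigma_k=\sum_{i\le k}d_iu_i^2$. Then
$y=\sum_k(t_k-t_{k+1})u_{\{1,\dots,k\}}$. By \eqref{eq:cut}, summation by parts
and Cauchy--Schwarz,
\[
\norm y_C\le\sum_{k=1}^rt_k(\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}})
\le\norm y_D\Bigl(\sum_{k=1}^r
\frac{\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}}}{\sqrt{\sigma_k}+\sqrt{\sigma_{k-1}}}
\Bigr)^{1/2}.
\]
The first fraction is 1, and the others equal
$\tanh(\frac14\ln\frac{\sigma_k}{\sigma_{k-1}})
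\le\frac14\ln\frac{\sigma_k}{\sigma_{k-1}}$. Since $\sigma_1\ge\lmin/2$ and
$\sigma_r\le u^\top Cu\le n\lmax$, their sum is at most
$\Lambda=1+\frac14\ln(2n\kappa)$.

Any $y$ splits into three vectors with disjoint supports: the part outside $L$,
and the parts in $L$ where $y_iu_i\ge0$ and where $y_iu_i<0$. The triangle
inequality and Cauchy--Schwarz give $\norm y_C^2\le(2+2\Lambda)\norm y_D^2$. \qed
\end{proof}

\subsubsection*{Step 5: The lower bound.}
We need three families of Hessians. From now on $d_i$ denotes the entries of
$D_s$. The first family is close to the identity when $\kappa$ is close to 1.

\begin{lemma}\label{le:triangle}
For $r=\frac{\kappa-1}{2\kappa+1}$ the $3\times3$ matrix
$C=(1+r)I-r\one\one^\top$ has condition number $\kappa$ and $K(C)\ge1+r$.
\end{lemma}
\begin{proof}
The eigenvalues are $1+r$, $1+r$ and $1-2r$. Every $s$ has two equal entries
$s_i=s_j$. With $k$ the third index, $d_i=d_j=1-r(1+s_is_k)\le1$. For
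$y=e_i-e_j$ we get $y^\top Cy=2+2r$ and $y^\top D_sy\le2$. \qed
\end{proof}

The second family uses $N$ geometrically decreasing scales. Each sign is forced
by the coarser scales, but only barely, and the resulting weaknesses of all
scales add up in one direction.

\begin{lemma}\label{le:chain}
Let $N\ge1$, $0<q<1$ and $\gamma=1+\frac2{q(1-q)}$. Define $C_{N,q}$ on the
coordinates $0,\dots,N$ by
\[
y^\top C_{N,q}\,y=y_0^2+\Bigl(\sum_{i=1}^Nq^i(y_i-y_0)\Bigr)^2
+q\sum_{i=1}^Nq^{2i}(y_i+\gamma y_0)^2.
\]
Only $\pm\one$ are admissible, and $K(C_{N,q})\ge N/\bigl(2q+\frac2{1-q}\bigr)$.
For $q=\frac12$ this bound is $N/5$, and the condition number is at most
$880\cdot4^N$.
\end{lemma}
\begin{proof}
The form is clearly positive definite. Write $C=C_{N,q}$ and assume $s_0=1$. If
$i$ is the first index with $s_i=-1$, then
\begin{equation}\label{eq:forced}
(Cs)_i\ge-2q^i\sum_{l=i}^Nq^l+q^{2i+1}(\gamma-1)=\frac{2q^{i+N+1}}{1-q}>0,
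\end{equation}
so $s$ is not admissible. For $s=\one$ and $i\ge1$ we have
$d_i=q^{2i}(2q+\frac2{1-q})$. The vector with $y_0=0$ and $y_i=q^{-i}$ satisfies
$y^\top Cy\ge N^2$ and $y^\top D_sy=N(2q+\frac2{1-q})$.

For $q=\frac12$ we have $\gamma=9$ and $\lmax\le\tr C\le16$. Moreover
\[
4^{-N}\norm y^2\le\sum_{i=0}^N4^{-i}y_i^2
\le55y_0^2+2\sum_{i=1}^N4^{-i}(y_i+9y_0)^2\le55\,y^\top Cy,
\]
so $\lmin\ge4^{-N}/55$. \qed
\end{proof}

The third family trades condition number for dimension, by replacing each
coordinate with a block. This may create further admissible vectors, and the
term $N\bar y_0^2$ below gives them a large $K(C,s)$ as well.

\begin{lemma}\label{le:blocks}
For every $N\ge1$ there is $C$ of dimension $(4^{N+1}-1)/3$ and condition number
at most $2N+15$ with $K(C)\ge(N+2)/8$.
\end{lemma}
\begin{proof}
Split the coordinates into blocks $I_0,\dots,I_N$ with $|I_i|=4^{N-i}$. Let
$\bar y_i$ be the mean of $y$ over $I_i$, and set
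\[
y^\top Cy=4^{-N}\norm y^2+N\bar y_0^2
+\Bigl(\sum_{i=1}^N2^{-i}(\bar y_i-\bar y_0)\Bigr)^2
+\sum_{i=1}^N4^{-i}(\bar y_i+6\bar y_0)^2.
\]
The vector $z=(2^{-i}\bar y_i)_{i=0}^N$ satisfies $\norm z^2\le4^{-N}\norm y^2$.
The last three terms are at most $N\norm z^2$, $(N+1)\norm z^2$ and
$13\norm z^2$, respectively. This bounds the condition number.

Let $s$ be admissible, and suppose first that it takes both signs on $I_0$. For
$j\in I_0$ we have $4^N(Cs)_j=s_j+h$ with $h$ independent of $j$. Admissibility
forces $|h|<1$, so $d_j<2\cdot4^{-N}$ on $I_0$. The indicator vector of $I_0$
then shows $K(C,s)\ge(N+1)/2$.

Otherwise we may assume $s=1$ on $I_0$. For $j\in I_i$ with $i\ge1$,
\[
4^N(Cs)_j=s_j+2^i\sum_{l=1}^N2^{-l}(\bar s_l-1)+\bar s_i+6.
\]
If $I_i$ is the first block containing a $-1$, this exceeds $-1-4-1+6=0$ on all
of $I_i$, contradicting admissibility. Hence $s=\one$, and $d_j=8\cdot4^{-N}$
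outside $I_0$. Take $y=0$ on $I_0$ and $y=2^i$ on $I_i$ for $i\ge1$. Then
$y^\top Cy=N^2+2N$ and $y^\top D_sy=8N$. \qed
\end{proof}

Within its class, the second family has the optimal constant.

\begin{proposition}\label{pr:exact}
Let $n\ge3$. The supremum of $K(C)$ over all $n\times n$ Hessians with only one
admissible pair $\pm s$ is exactly $(n-1)/2$.
\end{proposition}
\begin{proof}
For the lower bound let $q\to0$ in Lemma~\ref{le:chain}. For the upper bound,
note that flipping entry $j$ of a sign vector $s'$ changes $s'^\top Cs'$ by
$4(C_{jj}-s'_j(Cs')_j)$. Flip entry $i$ of $s$, which loses $4(d_i-C_{ii})$.
Then, as long as possible, flip an entry $j$ with $s'_j(Cs')_j\le0$, which gains
at least $4C_{jj}$. The process stops at $s$ or $-s$, so the gains add up to the
loss.

If it stops at $s$, entry $i$ was flipped back, and $d_i\ge2C_{ii}$. If it stops
at $-s$, every other entry was flipped, and $d_i\ge\tr C$. Hence
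$C_{ii}/d_i\le\frac12$ with at most one exception, where $C_{ii}/d_i\le1$. So
$\tr(D_s^{-1}C)\le(n+1)/2$, and one eigenvalue of $D_s^{-1}C$ is 1. \qed
\end{proof}

\subsubsection*{Step 6: Bias correction.}
Part (b) below adapts the argument by which gradient descent avoids saddle
points \cite{PP}.

\begin{lemma}\label{le:bias}
Consider Adam with bias correction.
\begin{enumerate}
\item[(a)] Each attracting 2-cycle of $\bar T$ has a neighbourhood such that
every trajectory visiting it at a sufficiently late time converges to the cycle.
\item[(b)] If $\beta_1>0$, the initial states $(m_0,v_0,w_0)$ whose trajectories
converge to an unstable fixed point or 2-cycle form a Lebesgue null set.
\end{enumerate}
\end{lemma}
\begin{proof}
Adjoin $p=(\beta_1^t,\beta_2^t)$ to the state. This gives an autonomous map
$\hat T$, which is smooth near $\{v\ge0\}\times[0,1]^2$. At $(x(u),0)$ the
Jacobian of $\hat T^2$ is block triangular with diagonal blocks $J^2$ and
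$\diag(\beta_1^2,\beta_2^2)$. This proves (a).

For (b), one step of Adam is a moment update followed by a shear in $w$. Its
Jacobian determinant is therefore $(\beta_1\beta_2)^n\ne0$, and $\hat T$ is a
local diffeomorphism too. We use the centre-stable manifold theorem
\cite[Theorem III.7]{Shub}: a fixed point of a smooth local diffeomorphism has a
neighbourhood $V$ such that all forward orbits remaining in $V$ lie in a $C^1$
disc $W$, tangent to the generalized eigenspace of the eigenvalues of modulus at
most 1.

Apply it to $\hat T^2$ at an unstable point $(x(u),0)$. The unstable subspace is
nontrivial and lies in $\{p=0\}$. So $W$ has positive codimension, and $p|_W$ is
a submersion near the fixed point. After shrinking $V$, every slice
$W\cap V\cap\{p=\text{const}\}$ is a null set in $\R^{3n}$. Countably many sets
$V$ cover all unstable points. An initial state as in (b) is mapped into one of
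the corresponding slices at some even time, and preimages of null sets under
local diffeomorphisms are null. \qed
\end{proof}

Together the six steps give the main result.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $\kappa\ge1$. Let $\mathcal C$ be the set of $n\times n$ Hessians
of condition number at most $\kappa$, and $R=\min\{n-2,\kappa-1,\ln(n\kappa)\}$.
Then
\[
1+R/100\ \le\ \sup_{C\in\mathcal C}K(C)\ \le\ B\ \le\ 1+4R.
\]
\begin{enumerate}
\item[(a)] Let $\mus>B$. For all $\alpha,\varepsilon>0$, Adam has an attracting
2-cycle for almost every $C\in\mathcal C$ with $\lmax>\tau$. For every
$C\in\mathcal C$ it has one once $\tau$ is small enough.
\item[(b)] Let $\mus<1+R/100$. There are $\tau_0>0$ and a nonempty relatively
open subset of $\mathcal C$ on which, for all $\tau<\tau_0$, the minimizer and
all 2-cycles are unstable. If $\beta_1>0$, Adam with bias correction then
converges to none of them from almost every initial state $(m_0,v_0,w_0)$.
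\end{enumerate}
Without a bound on the condition number, the conclusion of (a) holds for
$2\le n<\mus+1$, and that of (b) holds for $n>2\mus+1$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:upper} gives $K(C)\le B$. For $n=2$ we have $B=1$. For $n\ge3$ we
have $3+\frac12\ln(2n\kappa)\le4\ln(n\kappa)$. So $B\le1+4R$.

For the lower bound we may assume $R>0$, so $n\ge3$. Appending a diagonal block
$\lmin I$ preserves the condition number and does not decrease $K$. Hence
examples of dimension at most $n$ suffice. If $R\le48$, Lemma~\ref{le:triangle}
gives $K(C)-1\ge R/(2R+3)\ge R/100$.

If $R>48$, let $N=\lfloor R/4\rfloor\ge12$. Then $N+1\le n$, $2N+15\le\kappa$
and $880\cdot4^N\le e^{R/2}$. Since $n\kappa\ge e^R$, we have
$\kappa\ge e^{R/2}$ or $n\ge e^{R/2}$. Use Lemma~\ref{le:chain} with $q=\frac12$
in the first case and Lemma~\ref{le:blocks} in the second. Both give
\[
K(C)-1\ge(N-6)/8\ge(N+1)/25\ge R/100.
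\]

Now (b) and the second sentence of (a) follow from Proposition~\ref{pr:small} and
Lemma~\ref{le:bias}. For the first sentence of (a), fix $\tau$. For $u\ne0$ the
derivative of $(C,u)\mapsto Cu-Du$ with respect to the symmetric matrix $C$ is
onto. By the parametric form of Sard's theorem, for almost every $C$ all nonzero
critical points of $\Phi$ are nondegenerate. At a maximizer we then have
$C\prec D(I-U^2)^{-1}$, and $C\preceq BD\prec\mus D$ by Lemma~\ref{le:upper}. So
Lemma~\ref{le:lmi} applies. The last statement follows in the same way from
$B\le n-1$ and from Lemma~\ref{le:chain} with $q\to0$. \qed
\end{proof}

\section{Examples: Rotated, Random and Hard Hessians}

We first revisit the three experiments of \cite{BW}.

Experiment 1 uses the default values $(\beta_1,\beta_2)=(0.9,0.999)$, for which
$\mus\approx0.9906<1$. By Proposition~\ref{pr:small}, on every strictly convex
quadratic all 2-cycles are unstable once $\varepsilon$ is small.

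Experiment 2 uses $(0.2,0.5)$, for which $\mus=22/21$. The squared roots of
$P(z;1,1)=z^3-0.7z^2+z-0.1$ are about $0.0114$ and
$-0.7607\pm0.5465\,\mathrm i$, in agreement with the eigenvalues reported there.
Now compare the orthogonally similar Hessians
\[
\begin{pmatrix}18&0&0\\0&21&0\\0&0&21\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}20&-1&-1\\-1&20&-1\\-1&-1&20\end{pmatrix}.
\]
For small $\varepsilon$ the first has four attracting 2-cycles. The second has
none, because Lemma~\ref{le:triangle} gives $K\ge21/20>22/21$.

Experiment 3 uses $(0.5,0.6)$, $\varepsilon=0.01$ and the scalar $C=1$. Here
$\mu=1$, $\rho=1-(0.6/\alpha)^2$ and $H=0.14-0.64\rho$. So the 2-cycle attracts
exactly for $0.6<\alpha<12\sqrt2/25\approx0.679$. This fits the irregular motion
that \cite{BW} observes from about $\alpha=0.7$ on.

The loss of stability does not need a specially designed Hessian. If two
eigenvalues stand out from a flat spectrum, a random rotation already raises the
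threshold above 1.

\begin{theorem}\label{th:random}
Fix $k\ge2$ and $\theta_1\ge\dots\ge\theta_k>0$. Let
\[
C_n=O_n\diag(1+\theta_1,\dots,1+\theta_k,1,\dots,1)\,O_n^\top
\]
with $O_n$ a uniformly random orthogonal $n\times n$ matrix. Then $K(C_n)$
converges in probability to the unique solution $K_\infty>1$ of $F(\mu)=1$, where
\[
F(\mu)=\E\,\frac{\theta_2}{\mu-1+\mu\theta_1b\,|Z_1|},\qquad
b=\sqrt{2/\pi},\quad Z_1\sim\mathcal N(0,1).
\]
Hence, with probability tending to 1, for all small $\varepsilon$ some 2-cycle
attracts if $\mus>K_\infty$, and all 2-cycles are unstable if $\mus<K_\infty$.
\end{theorem}
\begin{proof}
On $(1,\infty)$ the function $F$ decreases continuously and strictly from
$\infty$ to 0, since $\E|Z_1|^{-1}=\infty$. Let $\Theta=\diag(\theta_j)$. We can
realize $C_n=I+\frac1nA\Theta A^\top$ with $A=G(G^\top G/n)^{-1/2}$, where the
rows of $G$ are the first $n$ of a sequence of independent copies of
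$Z\sim\mathcal N(0,I_k)$. Write $A_i\in\R^k$ for the rows of $A$. Almost surely
$G^\top G/n\to I$, so the empirical law of the $A_i$ converges to that of $Z$,
weakly and with second moments. We work on this event. Then
\begin{equation}\label{eq:lln}
\frac1n\sum_i\varphi(A_i,h_n)\to\E\,\varphi(Z,h)\qquad\text{if }h_n\to h,
\end{equation}
for every continuous $\varphi$ that grows at most quadratically in its first
argument, locally uniformly in the second.

For any sign vectors $s=s^{(n)}$ put $\xi_n=A^\top s/n$ and $h_n=\Theta\xi_n$.
Then $d_i=1+s_iA_i^\top h_n$ and
$\norm{\xi_n}\le\max_{\norm e=1}\frac1n\sum_i|A_i^\top e|\to b$. Passing to
subsequences, we assume $\xi_n\to\xi$ and $h_n\to h$, so $\norm h\le\theta_1b$.
By Schur complements, $C_n\prec\mu D_s$ holds if and only if
\begin{equation}\label{eq:schur}
\mu d_i>1\ \text{ for all }i\qquad\text{and}\qquad
\frac1n\sum_i\frac{A_iA_i^\top}{\mu d_i-1}\prec\Theta^{-1}.
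\end{equation}
For $\mu>1$ let $\Gamma=\E\bigl[ZZ^\top/(\mu-1+\mu|Z^\top h|)\bigr]$.

Suppose that $K(C_n,s^{(n)})<\mu$ along a subsequence of admissible vectors. From
$d_i\le1+|A_i^\top h_n|$, \eqref{eq:lln} and \eqref{eq:schur} we get
$\Gamma\preceq\Theta^{-1}$. Choose a unit vector $e\perp h$ in the span of
$e_1,e_2$. As $Z^\top e$ and $Z^\top h$ are independent,
\[
F(\mu)/\theta_2\le e^\top\Gamma e\le e^\top\Theta^{-1}e\le1/\theta_2.
\]
So $\mu\ge K_\infty$, which proves $\liminf K(C_n)\ge K_\infty$.

Conversely, let $\mu>K_\infty$, and let $s^{(n)}$ maximize
$s^\top C_ns=n+n\,\xi_n^\top\Theta\xi_n$. Lemma~\ref{le:upper} gives $d_i\ge1$,
so $d_i=1+|A_i^\top h_n|$. Comparison with the signs of the first column of $A$
gives $\xi^\top\Theta\xi\ge\theta_1b^2$. Hence $\norm\xi=b$ and
$\Theta\xi=\theta_1\xi$. After a rotation within the top eigenspace of $\Theta$
we have $h=\theta_1be_1$. Then $\Gamma$ is diagonal, with
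\[
\Gamma_{11}\le\frac{\E|Z_1|}{\mu\theta_1b}<\frac1{\theta_1},\qquad
\Gamma_{jj}=\frac{F(\mu)}{\theta_2}<\frac1{\theta_j}\quad(j\ge2).
\]
So \eqref{eq:schur} holds for large $n$, which proves
$\limsup K(C_n)\le K_\infty$. The last claim is Proposition~\ref{pr:small}. \qed
\end{proof}

\begin{remark}
As $x\downarrow0$ we have $\E(x+|Z_1|)^{-1}=b\ln(1/x)+O(1)$. For
$\theta_1=\theta_2=\kappa-1$ this gives $K_\infty=\ln\kappa+O(1)$. For RMSProp,
$\mus=(1+\beta_2)/(2\beta_2)$. So the scalar cycle attracts for every $\beta_2$,
but $\mus<K_\infty$ once $\beta_2$ is close to 1.
\end{remark}

Finally, unless P${}={}$NP, no efficiently checkable criterion can replace
diagonalization. We let a Boolean circuit switch the example of
Lemma~\ref{le:chain} on and off. Simulating a circuit by a symmetric network with
rapidly decreasing weights is a standard device \cite{Parberry}.

\begin{theorem}\label{th:np}
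For rational $n\times n$ Hessians it is NP-hard to distinguish $K(C)\le1+1/n$
from $K(C)\ge n/11$. Hence, for any fixed $\beta_1,\beta_2$ with $\mus>1$, it is
NP-hard to decide whether Adam has an attracting 2-cycle for all small
$\varepsilon$.
\end{theorem}
\begin{proof}
Take a 3-SAT formula with $k$ clauses. By repeating clauses we may assume that
$k$ is large. We arrange the entries of a sign vector $s$ in four layers, and
define a block lower triangular matrix $M$ by listing the entries of $Ms$:
\begin{center}
\begin{tabular}{c|l|l}
layer\ &\ entries of $s$&\ entry of $Ms$\\\hline
0&\ $s_0$, and $s_x$ for each variable $x$\ &\ the entry itself\\
1&\ $s_c$ for each clause $c$&\ $s_c+2(\ell_1+\ell_2+\ell_3+2s_0)$\\
2&\ $s_{\rm out}$&\ $s_{\rm out}+2\bigl(\sum_cs_c-(k-1)s_0\bigr)$\\
3&\ $t_1,\dots,t_N$&\ $\bigl(C_{N,1/2}(s_0,t)\bigr)_i+s_0+s_{\rm out}$
\end{tabular}
\end{center}
Here $\ell_j=\pm s_x$ are the literals of $c$, and $N$ is the total size of
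layers 0--2, so $n=2N$. The block diagonal part $M_0$ of $M$ is symmetric, with
$2^{-n-1}I\preceq M_0\preceq I$. All entries of $M$ are $O(n)$.

Assume $s_0=1$ and read $+1$ as ``true''. Call $s$ \emph{correct} if each $s_c$
and $s_{\rm out}$ are the truth values of the clause and of the formula, and
$t=\one$. For correct $s$ the matrix $D^M_s=\diag(s_i(Ms)_i)$ satisfies
$D_s^M\succeq2^{-n}I$.

If the formula is satisfiable, a correct $s$ with $s_{\rm out}=1$ has
$D_s^M\succeq I\succeq M_0$. Suppose it is not satisfiable. Then every incorrect
$s$ has $s_i(Ms)_i\le-2^{-n}$ at its first wrong entry. In layers 1 and 2 this
holds because the brackets are odd integers whose sign is the truth value. In
layer 3 it holds by \eqref{eq:forced}, because $s_0+s_{\rm out}=0$. For correct
$s$, the test vector of Lemma~\ref{le:chain}, placed in layer 3, gives
$y^\top M_0y\ge\frac n{10}\,y^\top D_s^My$.

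Let $l(i)$ be the layer of $i$, $\delta=16^{-n}$ and
$\Delta=\diag(\delta^{l(i)})$. Define the symmetric matrix $C$ by
$C_{ij}=\delta^{l(i)}M_{ij}$ for $l(i)\ge l(j)$. It has polynomial bit size, and
in operator norm
\[
\Delta^{-1/2}C\Delta^{-1/2}=M_0+O(n^2\sqrt\delta),\qquad
\Delta^{-1}D_s=D_s^M+O(n^2\delta).
\]
The errors are $O(n^22^{-n})$ relative to the margins $2^{-n}$ above. So $C$ is
positive definite and all correct vectors are admissible. In the satisfiable case
$K(C)\le1+O(n^22^{-n})$. In the other case only the correct vectors and their
negatives are admissible, and $K(C)\ge(1-O(n^22^{-n}))\,n/10$. For large $n$
these are the claimed bounds, and $1+1/n<\mus<n/11$.
Proposition~\ref{pr:small} completes the proof. \qed
\end{proof}
Since $1\le K(C)\le n-1$, the gap in Theorem~\ref{th:np} is optimal up to a
constant factor.

\section{Conclusion and Discussion}

The existence of 2-cycles shown in \cite{BW} carries over to all strictly convex
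quadratics, but their stability does not. To guarantee an attracting 2-cycle,
the scalar margin $\mus-1$ must be of order $\min\{n-2,\kappa-1,\ln(n\kappa)\}$,
and this order suffices. For arbitrary Hessians in high dimension, this means
that $\beta_1+\beta_2$ has to shrink like $1/n$.

The cycles that do attract are nearly the worst possible. Indeed,
$K(C,s)<\mus$ implies $y^\top Cy<\mus\tr D_s=\mus\,s^\top Cs$ on $[-1,1]^n$. So
the point $as$ maximizes $f$ on the cube $[-a,a]^n$ up to the factor $\mus$. The
matrix $\mus D_s$ is a dual certificate for the Max-Cut type semidefinite
relaxation of this maximization. A connection between RMSProp's preconditioner
and that relaxation appears in the central flow model of Cohen et al.\
\cite{Cohen}.

Several questions remain. The supremum of $K(C)$ in dimension $n$ lies between
$(n-1)/2$ and $n-1$, and we have determined it exactly only for Hessians with
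one admissible pair. Our statements on almost all trajectories refer to the full
initial state, so they do not decide the behaviour on the null set $m_0=v_0=0$.
For $\beta_2<\beta_1^2$ the proof of Lemma~\ref{le:cycles} leaves room for
asymmetric 2-cycles, which we have not studied. Finally, we do not know which
attractors replace the 2-cycles in the examples of Step~5.

\end{document}
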